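\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Fp}{\ensuremath{\mathbf{F}_p}}
\newcommand{\Pos}{\ensuremath{\mathrm{PosSLP}}}

\title{$p$-Order Cone Feasibility in Polynomially Many\\ Arithmetic Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blanco, Magron and Mart\'inez-Ant\'on proved that the feasibility of $m$ linear inequalities over the $(n+1)$-dimensional $p$-order cone, $p=r/s$, can be tested with $\min\{[r(m+n)]^{O(n)},m(rn)^{O(n^2)}\}$ arithmetic operations. We replace this exponential bound by a polynomial one. For coefficients of bit size $\tau$, a deterministic algorithm decides the problem exactly with $(mn\tau\log r)^{O(1)}$ operations. The exponent $p$ is part of the input, written in binary, and no regularity is assumed. We also prove that the problem is polynomial-time equivalent to \Pos, with hardness already for $p=4$. Finally, we give an expected bound of $m\,r^{O(n)}$ operations that does not depend on $\tau$, and we reduce the logarithmic bounds on solutions and discrepancies to $\tau r^{O(n)}$.
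\end{abstract}

\noindent\textbf{Keywords:} $p$-order cone, computational complexity, Newton's method, PosSLP, discrepancy.

\section{Introduction}

For a rational number $p=r/s>1$, the $p$-order cone is
\[
\K^n_p=\{(x,z)\in\R^{n+1}:\|x\|_p\le z\}.
\]
It generalizes the second order cone \cite{AG}, and it appears in regression, classification and facility location whenever distances are measured in an $\ell_p$-norm. The basic exact question about it is the \emph{$p$-order feasibility problem} \Fp: do $m$ given linear inequalities, with integer coefficients of bit size at most $\tau$, have a solution in $\K_p^n$?

Blanco, Magron and Mart\'inez-Ant\'on \cite{BMM} studied this problem by adapting the analysis of semidefinite feasibility due to Porkolab and Khachiyan \cite{PK}. For general $p$, their operation count is exponential in $n$ and in the bit size of $p$. Approximation algorithms for $\ell_p$-norm problems \cite{AKPS,BCLL} do not remove this growth, because their cost is at least linear in the number of correct digits, and the known separation bounds call for exponentially many digits. The recently announced inclusion of the existential theory of the reals in the counting hierarchy \cite{Mei} applies to \Fp, but it gives no polynomial operation count either.

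Our main result, Theorem~\ref{th:main}, decides \Fp{} with a number of arithmetic operations that is polynomial in the input length, for all rational $p>1$ at once. Table~\ref{t1} compares it with the earlier bound. The new count depends on $\tau$, and the operands may be exponentially long. We therefore also prove Theorem~\ref{th:lptype}, which keeps the count independent of $\tau$ and improves both the count and the operand size of \cite{BMM}. It is randomized, as is the second term of the bound in \cite{BMM}.

\begin{table}[ht]\centering\small
\begin{tabular}{ccc}\hline
 & Arithmetic operations & Bit size of operands\\\hline\hline
\cite{BMM} & $\min\{[r(m+n)]^{O(n)},m(rn)^{O(n^2)}\}$ & $\tau\min\{[r(m+n)]^{O(n)},(rn)^{O(n^2)}\}$\\
Theorem~\ref{th:lptype} & $m\,r^{O(n)}$ (expected) & $\tau r^{O(n)}$\\
Theorem~\ref{th:main} & $(mn\tau\log r)^{O(1)}$ & exponential\\\hline
\end{tabular}
\caption{Complexity of \Fp{} for general $p=r/s$.}\label{t1}
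\end{table}

In the bit model, Theorem~\ref{th:hard} shows that \Fp{} is equivalent to \Pos, the problem of deciding whether an integer given by an arithmetic circuit is positive. Hence Theorem~\ref{th:main} can be upgraded to polynomial bit complexity if and only if $\Pos\in\mathrm P$. Hardness of this kind is known for semidefinite feasibility \cite{TV}; here one $4$-order cone suffices. We also improve the bounds on solutions and on the discrepancy $\theta^*$ of infeasible systems, as shown in Table~\ref{t2}.

\begin{table}[ht]\centering\small
\begin{tabular}{ccc}\hline
 & $\log$ norm of some solution & $-\log\theta^*$\\\hline\hline
\cite{BMM} & $\tau(rn)^{O(n\min\{m,n\})}$ & $\tau(rn)^{O(n\min\{m,n\})}$\\
Theorem~\ref{th:size} & $\tau r^{O(n)}$ & $\tau r^{O(n)}$\\\hline
\end{tabular}
\caption{Bounds for general $p=r/s$. In each row, $\theta^*$ refers to the solution radius of that row.}\label{t2}
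\end{table}

Combining Newton's method with a separation bound goes back to Tiwari's algorithm for sums of square roots \cite{Tiw}. The obstacle for \Fp{} is that, for $p\ne2$, the second derivative of $|t|^p$ vanishes or blows up at $0$, and coordinates of the optimum may be zero or extremely small. We use Taylor models only for coordinates known to be large. For the others we guess a common upper bound and use piecewise linear models. A correct guess gives a superlinear step. A failed step starts a binary search that reveals a new large coordinate, and this can happen only once per coordinate.

Several ingredients have precedents. Refining piecewise linear models is the method of Hochbaum and Shanthikumar \cite{HS}. Modifying $|t|^p$ on small coordinates appears in \cite{BCLL}. Counting revealed coordinates follows Tardos \cite{Tar} and V\'egh \cite{Veg}. Our models are minimized with the separable quadratic programming algorithm in the recent preprint of Cui, Li and Miao \cite{CLM}, which we use as a black box.

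Section~\ref{s2} fixes the model of computation and states the results we quote. Section~\ref{s3} bounds solutions and discrepancies. Section~\ref{s4} contains the algorithms, and Section~\ref{s5} the hardness result. Section~\ref{s6} applies the method to norm minimization.

\section{Preliminaries}\label{s2}

\paragraph{Model of computation.}
An \emph{arithmetic operation} is an addition, subtraction, multiplication, division or comparison of two rational numbers. Rounding and root extraction are not available. Logarithms are binary, and all constants in $O(\cdot)$ are absolute. An integer of absolute value at most $B\ge2$ can be expanded in binary with $O(\log B)$ operations. At the same cost it can then be halved with rounding, or used as an exponent.

Throughout, $p=r/s$ with coprime integers $r>s\ge1$, $q=p/(p-1)$, $n\ge2$, and $[m]=\{1,\dots,m\}$.

\begin{definition}
Given $r,s$ and $F\in\Z^{m\times n}$, $G,H\in\Z^m$ with entries of bit size at most $\tau$, problem \Fp{} asks whether some $(x,z)\in\K_p^n$ satisfies $Fx+Gz\le H$. We write the $i$th inequality as $f_i^Tx+g_iz\le h_i$.
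\end{definition}

\begin{definition}[\cite{ABKM}]
A straight-line program is a sequence $N_0=1,N_1,\dots,N_\ell$ in which each later term is specified as the sum, difference or product of two earlier terms. \Pos{} asks whether $N_\ell>0$.
\end{definition}

We need quantifier elimination only for one equation and one free variable.

\begin{theorem}[{\cite[Theorem 1.2]{Ren}}]\label{th:ren}
Let $P\in\Z[\theta,\xi_1,\dots,\xi_N]$ have degree at most $d\ge2$ and coefficients of bit size at most $\tau'$. A quantifier-free formula equivalent to $\exists\xi\in\R^N\,[P(\theta,\xi)=0]$ can be computed with $d^{O(N)}$ operations over $\tau'd^{O(N)}$-bit numbers. It consists of $d^{O(N)}$ sign conditions on polynomials in $\Z[\theta]$ of degree $d^{O(N)}$ and bit size $\tau'd^{O(N)}$.
\end{theorem}

A monotone function $\omega$ from the subsets of $[m]$ to a totally ordered set is of \emph{LP type} if, whenever $J\subseteq I$ and $\omega(J)=\omega(I)$, adding an index increases $\omega(J)$ exactly when it increases $\omega(I)$. A \emph{basis} of $I$ is a minimal subset of $I$ with the same value.

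\begin{theorem}[\cite{SW}; see also \cite{MSW}]\label{th:sw}
Let $\omega$ be of LP type, with all bases of size at most $d$. Given an initial basis, a randomized algorithm finds a basis of $[m]$ in an expected number $2^{O(d)}m$ of steps. A step tests whether $\omega(J\cup\{i\})>\omega(J)$, or computes a basis of $J\cup\{i\}$, where $J$ is a basis.
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.1]{CLM}}]\label{th:qp}
Let $A$ be an integer matrix, and let $b,c$ and $d\ge0$ be rational vectors. Consider
\begin{equation}\label{QP}\tag{QP}
\min\Big\{\sum_j\big(\tfrac12d_jw_j^2+c_jw_j\big):Aw=b,\ w\ge0\Big\}.
\end{equation}
An exact optimal solution, or a certificate of infeasibility or unboundedness, can be computed with a number of arithmetic operations polynomial in the dimensions and the encoding length of $A$. This number is independent of $b$, $c$ and $d$.
\end{theorem}

\section{Bounds on Solutions and Discrepancies}\label{s3}

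The bounds of this section are obtained by keeping $O(n)$ constraints and then applying the following lemma.

\begin{lemma}\label{l:elim}
Consider $O(n)$ polynomial equations and weak inequalities in $O(n)$ variables, of degree at most $r$ and with integer coefficients of bit size at most $\tau'$, possibly together with $(x,z)\in\K_p^n$. Let $S\subseteq\R$ be the projection of the solution set onto one coordinate. A quantifier-free description of $S$ can be computed with $r^{O(n)}$ operations over $\tau'r^{O(n)}$-bit numbers. Every nonzero boundary point $\gamma$ of $S$ satisfies $\big|\log|\gamma|\big|\le\tau'r^{O(n)}$.
\end{lemma}

\begin{proof}
We have $(x,z)\in\K_p^n$ exactly when there are $a_j,b_j,c\ge0$ with
\[
x_j=a_j^s-b_j^s,\qquad a_jb_j=0,\qquad z=c^s,\qquad \sum_j(a_j^r+b_j^r)\le c^r.
\]
Replace each inequality $P\ge0$ by $P-e^2=0$ with a new variable $e$, and add the squares of all equations. The resulting equation has $O(n)$ variables, degree at most $2r$ and bit size $O(\tau'+n\log r)$, so Theorem~\ref{th:ren} gives the description. A boundary point is a root of a nonzero polynomial in it, since otherwise the formula would have constant truth value near that point. Cauchy's bounds on nonzero roots finish the proof.
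\end{proof}

For $I\subseteq[m]$, put
\[
\omega(I)=\min\{\|(x,z)\|_2^2:(x,z)\in\K_p^n,\ f_i^Tx+g_iz\le h_i\ (i\in I)\},
\]
with $\min\emptyset=+\infty$. For a positive integer $R$, the \emph{discrepancy} \cite{PK,BMM} is
\[
\theta^*=\min\{\theta:(x,z)\in\K_p^n,\ z\le R,\ f_i^Tx+g_iz\le h_i+\theta\ (i\in[m])\}.
\]

\begin{theorem}\label{th:size}
If \Fp{} is feasible, it has a solution of Euclidean norm at most $2^{\tau r^{O(n)}}$. If it is infeasible, then $-\log\theta^*\le(\tau+\log R)\,r^{O(n)}$.
\end{theorem}

\begin{proof}
For $I\neq\emptyset$, the convex sets
\[
\{(x,z)\in\K_p^n:\|(x,z)\|_2^2<\omega(I),\ f_i^Tx+g_iz\le h_i\},\qquad i\in I,
\]
have no common point. By Helly's theorem,
\begin{equation}\label{helly}
\omega(J)=\omega(I)\quad\text{for some }J\subseteq I\text{ with }|J|\le n+2.
\end{equation}
In the feasible case take $I=[m]$. Lemma~\ref{l:elim} applies to the inequalities in $J$, the cone constraint and $\|(x,z)\|_2^2\le\theta$. The projection onto $\theta$ is $[\omega([m]),\infty)$, which proves the first claim.

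In the infeasible case, $\theta^*>0$ by compactness. Apply Helly's theorem to the sets $\{(x,z)\in\K_p^n:z\le R,\ f_i^Tx+g_iz<h_i+\theta^*\}$. It shows that at most $n+2$ of the inequalities already give the value $\theta^*$. Lemma~\ref{l:elim} now applies with $S=[\theta^*,\infty)$.
\end{proof}

Our main algorithm works with the polyhedron
\begin{equation}\label{U}
U=\{u\in\R^n:Fu+G\le Ht\text{ for some }t\ge0\}.
\end{equation}
If $U\ne\emptyset$, let $u^*$ be its unique point of least $\ell_p$-norm, and put
\[
\gamma_0=\|u^*\|_p^p-1,\qquad \gamma_i=f_i^Tu^*+g_i\quad(i\in[m]).
\]

\begin{theorem}\label{th:sep}
There is an absolute positive integer $c$ such that, with $B_0=\tau r^{cn}$, every nonzero $\gamma_i$, $0\le i\le m$, satisfies $2^{-B_0}\le|\gamma_i|\le2^{B_0}$.
\end{theorem}

\begin{proof}
Choose $t^*$ so that $(u^*,t^*)$ satisfies the inequalities in \eqref{U}. Let $E(u,t)=d$ be a maximal linearly independent subsystem of those that are tight at this point. It has at most $n+1$ rows. By the optimality conditions, the gradient of $\sum_j|u_j|^p$ at $(u^*,t^*)$ lies in the row space of $E$. Hence the system
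\begin{gather*}
E(u,t)=d,\qquad u_j=a_j^s-b_j^s,\qquad a_jb_j=0,\qquad a_j,b_j\ge0,\\
(a_1^{r-s}-b_1^{r-s},\dots,a_n^{r-s}-b_n^{r-s},0)^T=E^T\lambda
\end{gather*}
has a solution with $u=u^*$. Every solution minimizes $\sum_j|u_j|^p$ on the affine space $E(u,t)=d$, so strict convexity in $u$ forces $u=u^*$. Append the equation $\gamma=\sum_j(a_j^r+b_j^r)-1$ or $\gamma=f_i^Tu+g_i$. The projection onto $\gamma$ is a single point, and Lemma~\ref{l:elim} applies.
\end{proof}

\section{Complexity of the $p$-Order Feasibility Problem}\label{s4}

We begin with the bound that does not depend on $\tau$.

\begin{theorem}\label{th:lptype}
\Fp{} can be decided without error in an expected number $m\,r^{O(n)}$ of arithmetic operations over $\tau r^{O(n)}$-bit numbers.
\end{theorem}

\begin{proof}
If $J\subseteq I$ and $\omega(J)=\omega(I)<\infty$, the two problems have the same unique minimizer. Adding an inequality increases either value exactly when this point violates it. An infinite value cannot increase. Thus $\omega$ is of LP type, and its bases have size at most $n+2$ by \eqref{helly}.

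For $|I|\le n+3$, Lemma~\ref{l:elim} describes the possibly empty set $[\omega(I),\infty)$. Two such univariate descriptions can be compared with $r^{O(n)}$ operations over $\tau r^{O(n)}$-bit numbers \cite[Theorem 1.1]{Ren}. By enumerating subsets, a step of Theorem~\ref{th:sw} needs $2^{O(n)}$ such comparisons. Start from the empty basis, find a basis $J$ of $[m]$, and test whether $\omega(J)<\infty$.
\end{proof}

The next theorem is the main result.

\begin{theorem}\label{th:main}
A deterministic algorithm decides \Fp{} with $(mn\tau\log r)^{O(1)}$ arithmetic operations. More precisely, it solves
\[
O\big(n\log n\,(n\log r+\log\tau)\big)
\]
problems \eqref{QP}, whose matrices have $O(m+n^2)$ rows and columns and entries of bit size at most $\tau$, and it performs $(mn\log r\log2\tau)^{O(1)}$ further operations.
\end{theorem}

The proof is completed in Section~\ref{s43}.

\subsection{Local models of the $p$th power}

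For $t,a\ge0$, define
\[
\phi(t)=\frac q4\,t^p,\qquad \sigma(t)=t^{p/2},\qquad D(t,a)=\phi(t)-\phi(a)-\phi'(a)(t-a).
\]
Then $\phi''=(\sigma')^2$ on $(0,\infty)$. Measuring distances through $\sigma$ makes all the following constants independent of $p$.

\begin{lemma}\label{l:scalar}
\begin{enumerate}
\item[(a)] $D(t,a)\ge\frac14(\sigma(t)-\sigma(a))^2$.
\item[(b)] For $0\le a<b$, the chord of $\phi$ over $[a,b]$ differs from $\phi$ on that interval by at most $\frac12(\sigma(b)-\sigma(a))^2$.
\item[(c)] If $a>0$ and $|\sigma(t)-\sigma(a)|\le\rho\le\sigma(a)/2$, then
\[
\big|D(t,a)-\tfrac12\phi''(a)(t-a)^2\big|\le12\rho^3/\sigma(a).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) With $X=t^p$ and $Z=a^p$, we have $D(t,a)=\frac{pq}4(X/p+Z/q-X^{1/p}Z^{1/q})$. For $0<\lambda\le\frac12$, the weighted arithmetic--geometric mean inequality gives the refined Young inequality of \cite{KM}:
\[
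\lambda X+(1-\lambda)Z-\lambda(\sqrt X-\sqrt Z)^2=2\lambda\sqrt{XZ}+(1-2\lambda)Z\ge X^\lambda Z^{1-\lambda}.
\]
Take $\lambda=\min\{1/p,1/q\}$, exchanging $X$ and $Z$ if necessary, and use $pq\lambda\ge1$.

(b) The function $\phi$ lies below the chord and above its tangents at both endpoints. So the error is at most $\min\{D(b,a),D(a,b)\}$. If $p\ge2$, then $\sigma$ is convex and
\[
D(b,a)=\int_a^b(b-\xi)\sigma'(\xi)^2\,d\xi\le\int_a^b(\sigma(b)-\sigma(\xi))\sigma'(\xi)\,d\xi=\tfrac12(\sigma(b)-\sigma(a))^2.
\]
If $p\le2$, use $D(a,b)=\int_a^b(\xi-a)\sigma'(\xi)^2d\xi$ and $(\xi-a)\sigma'(\xi)\le\sigma(\xi)-\sigma(a)$.

(c) Put $\kappa=\rho/\sigma(a)\le\frac12$. Since $|1-2/p|<1$, every $\xi$ between $a$ and $t$ satisfies
\[
\sigma'(\xi)/\sigma'(a)=(\sigma(\xi)/\sigma(a))^{1-2/p}\in[1-\kappa,(1-\kappa)^{-1}].
\]
Hence $\sigma'(a)|t-a|\le2\rho$ and $|\phi''(\xi)-\phi''(a)|\le6\kappa\sigma'(a)^2$. The Taylor remainder is at most $\frac12\cdot6\kappa\cdot4\rho^2$.
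\end{proof}

Let $Y\subseteq\R_+^\nu$, $\nu\ge2$, be a nonempty polyhedron. Let $y^*$ be the unique minimizer of $\Phi(y)=\sum_j\phi(y_j)$ on $Y$, and put
\[
v_j^*=\sigma(y_j^*),\qquad d_\sigma(y,y')=\max_j|\sigma(y_j)-\sigma(y_j')|.
\]

\begin{definition}
A \emph{model of level} $\eta>0$ consists of intervals $W_1,\dots,W_\nu$, called \emph{windows}, and convex functions $\psi_j$ on $\R_+$ such that
\[
|\psi_j(t)-\phi(t)|\le\frac{\eta^2}{9\nu}\qquad\text{whenever }\sigma(t)\in W_j.
\]
A point $y\in\R^\nu_+$ is \emph{$\rho$-interior} if every $y'\in\R_+^\nu$ with $d_\sigma(y,y')\le\rho$ has $\sigma(y'_j)\in W_j$ for all $j$.
\end{definition}

The next lemma lets us certify a step after taking it, even if the windows were only guessed.

\begin{lemma}\label{l:window}
Given a model of level $\eta$, let $\hat y$ minimize $\Psi(y)=\sum_j\psi_j(y_j)$ on $Y$. If at least one of $y^*$ and $\hat y$ is $\eta$-interior, then $d_\sigma(\hat y,y^*)<\eta$.
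\end{lemma}

\begin{proof}
Suppose that $d_\sigma(\hat y,y^*)\ge\eta$. Along the segment from $y^*$ to $\hat y$, convexity makes $\Phi$ nondecreasing and $\Psi$ nonincreasing. By continuity the segment contains points $y',y''$, in this order, such that $d_\sigma(y',y'')=\eta$ and one of them is an $\eta$-interior endpoint. The model is therefore accurate at both points. Since $\nabla\Phi(y')^T(y''-y')\ge0$, Lemma~\ref{l:scalar}(a) gives
\[
\frac{\eta^2}4\le\Phi(y'')-\Phi(y')\le\Psi(y'')-\Psi(y')+\frac{2\eta^2}9\le\frac{2\eta^2}9,
\]
a contradiction.
\end{proof}

Our models must have rational coefficients. A \emph{node} is a number $a=\zeta^{2s}$, stored together with the rational number $\zeta\ge0$. At a positive node, the values $\sigma(a)=\zeta^r$, $\phi(a)$, $\phi'(a)$ and $\phi''(a)$ are rational and cost $O(\log r)$ operations.

\begin{lemma}\label{l:node}
Let $B'\ge2$ be an integer. Let $v\in[0,2^{B'}]$ be given either as a rational number or as the value of $\sigma$ at a rational number. A positive node $a$ with $v\le\sigma(a)\le v+2^{-B'}$ can be computed with $O(\log^2(rB'))$ operations.
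\end{lemma}

\begin{proof}
The number $\zeta_0=v^{1/r}$ is the $e$th root of a known rational $c$, where $e\in\{r,2s\}$. It can thus be compared with any rational in $O(\log r)$ operations. If $\zeta_0\le2^{-B'}$, take $\zeta=2^{-B'}$.

Otherwise, bisection over the integer exponents in $[-B',B']$ locates $\zeta_0$ within a factor $2$. Then $O(\log r)$ ordinary bisection steps give $\zeta=\zeta_0(1+\epsilon)$ with $0\le\epsilon\le1/(2e)$. A Newton step for $\zeta^e=c$ replaces $\epsilon$ by
\[
\frac{(1+\epsilon)^{1-e}-1+(e-1)\epsilon}{e}\in[0,e\epsilon^2].
\]
After $O(\log(rB'))$ steps we have $\epsilon\le2^{-2B'}/(2r)$, so $v\le\zeta^r\le v(1+2r\epsilon)\le v+2^{-B'}$.
\end{proof}

\paragraph{Chord models.}
Let $\eta>0$ and $0\le\alpha<\beta\le\alpha+12\eta$ be rational. Put $\mu=\eta/(4\nu)$ and $c_i=\alpha+(i-1)\mu$ for $0\le i\le48\nu+1$. Choose positive nodes $b_i$ with $c_i\le\sigma(b_i)\le c_i+\mu/2$, except that $b_0=0$ if $c_0<0$. The values $\sigma(b_i)$ increase strictly, their range covers $[\alpha,\beta]$, and their gaps are at most $3\mu/2$.

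Let $\psi$ interpolate $\phi$ linearly between these nodes, with the first and last pieces extended. It is convex. By Lemma~\ref{l:scalar}(b), its error on the window $[\alpha,\beta]$ is at most $9\mu^2/8\le\eta^2/(9\nu)$. We call $\psi$ the \emph{chord model} of level $\eta$ on $[\alpha,\beta]$.

\subsection{Computing exponentially many digits}

\begin{theorem}\label{th:core}
Let $Y\ne\emptyset$ be the projection of $\{w\in\R_+^N:Aw=b\}$ onto its first $\nu\ge2$ coordinates, where $A\in\Z^{m\times N}$ and $b\in\Z^m$. Let $B\ge\nu$ be an integer with $\max_jv_j^*\le2^B$. A rational point $y\in Y$ with $d_\sigma(y,y^*)\le2^{-B}$ can be found by solving $O(\nu\log\nu\log B)$ problems \eqref{QP} and performing $(mN\log(rB))^{O(1)}$ further operations. The matrix of each problem is $A$ with $O(\nu^2)$ additional rows and columns, whose entries lie in $\{0,\pm1\}$.
\end{theorem}

\begin{proof}
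Each $\psi_j$ below is a chord model or a quadratic Taylor polynomial of $\phi$ at a positive node. Both kinds tend to infinity with their argument, so $\Psi$ attains its minimum on $Y$. A chord model is an affine function plus $\sum_ik_i\max\{0,y_j-b_i\}$, with $k_i\ge0$. We represent each term by variables $e^\pm_{ji}\ge0$, the equation $y_j-e_{ji}^++e_{ji}^-=b_i$, and the cost $k_ie_{ji}^+$. Minimizing $\Psi$ is then a problem \eqref{QP} of the stated shape. The nodes enter only its objective and its right-hand side.

An \emph{estimate} is a pair $(y,\delta)$ such that $y\ge0$ is rational, $\delta$ is an integer power of $2$, and $d_\sigma(y,y^*)\le\delta$. From an estimate, Lemma~\ref{l:node} gives positive nodes $a_j$ whose rational values $v_j=\sigma(a_j)$ satisfy
\begin{equation}\label{centre}
|v_j-v_j^*|\le2\delta.
\end{equation}
We use two procedures.

\medskip\noindent\emph{Halving.}
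For each $j$, take the chord model of level $\delta/2$ on $[\max\{0,v_j-3\delta\},v_j+3\delta]$, and compute a minimizer $\hat y$. By \eqref{centre}, $y^*$ is $\delta$-interior. Lemma~\ref{l:window} shows that $(\hat y,\delta/2)$ is an estimate.

\medskip\noindent\emph{Probing.}
Assume $\delta>2^{-B}$, and put
\[
\Gamma=7000\nu,\qquad L=\{j:v_j\ge\Gamma\delta\}.
\]
Call an integer power $\eta$ of $2$ \emph{admissible} if
\[
2^{-B}\le\eta\le\delta\qquad\text{and}\qquad \eta^2v_j\ge\Gamma\delta^3\quad\text{for all }j\in L.
\]
The admissible levels are the powers of $2$ in a nonempty interval $[\eta_0,\delta]$. The least one, $\eta_0$, is found by bisection on the exponent.

The probe at an admissible level $\eta$ uses the following model. For $j\in L$, take the quadratic Taylor polynomial at $a_j$, with window $[v_j-4\delta,v_j+4\delta]$. By Lemma~\ref{l:scalar}(c), its error is at most
\[
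768\,\delta^3/v_j\le768\,\eta^2/\Gamma\le\eta^2/(9\nu).
\]
For $j\notin L$, take the chord model of level $\eta$ on $[0,3\eta]$. Compute a minimizer $\hat y$ on all of $Y$. The probe \emph{succeeds} if $\hat y$ is $\eta$-interior, that is, if
\[
|\sigma(\hat y_j)-v_j|\le4\delta-\eta\quad(j\in L),\qquad \sigma(\hat y_j)\le2\eta\quad(j\notin L).
\]
This is tested exactly, because comparing $\sigma(t)$ with $c\ge0$ amounts to comparing $t^r$ with $c^{2s}$. Probes have two properties.
\begin{itemize}
\item[(P1)] If the probe succeeds, then $(\hat y,\eta)$ is an estimate.
\item[(P2)] If it fails, then $v_j^*>\eta$ for some $j\notin L$.
\end{itemize}
Property (P1) is Lemma~\ref{l:window}. For (P2), suppose that $v_j^*\le\eta$ for all $j\notin L$. By \eqref{centre} and $\eta\le\delta$, the point $y^*$ is then $2\eta$-interior. Lemma~\ref{l:window} gives $d_\sigma(\hat y,y^*)<\eta$, so $\hat y$ is $\eta$-interior and the probe succeeds.

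\medskip\noindent\emph{The algorithm.}
Let $T$ be the least integer with $2^T\ge2(\Gamma+2)$. Start with the estimate $(0,2^B)$. While $\delta>2^{-B}$, perform the following round. All probes within a round use the same $\delta$, $a_j$ and $L$.
\begin{enumerate}
\item Probe at $\eta_0$. On success, put $(y^+,\eta^+)=(\hat y,\eta_0)$ and go to step 3.
\item On failure, put $\eta^-=\eta_0$ and $(y^+,\eta^+)=(y,\delta)$. While $\eta^+>2\eta^-$, probe at the power $\eta$ of $2$ whose exponent is the rounded mean of those of $\eta^-$ and $\eta^+$. On success, replace $(y^+,\eta^+)$ by $(\hat y,\eta)$. On failure, replace $\eta^-$ by $\eta$.
\item Apply $T$ halvings to $(y^+,\eta^+)$. The result is the next estimate, of radius $\delta'=2^{-T}\eta^+$.
\end{enumerate}
By (P1), $(y^+,\eta^+)$ is always an estimate, so the output is correct. Step 2 does not require success to be monotone in $\eta$.

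\medskip\noindent\emph{Number of rounds.}
Let $\rho_j=v_j^*/\delta$ and $\rho_j'=v_j^*/\delta'$ be the ratios before and after a round. They never decrease, and $\rho_j\le2^{2B}$ at the start of every round.

Suppose that the round executes step 2. When that step ends, the probe at $\eta^-$ has failed and $\eta^-\ge\eta^+/2$. By (P2), some $j\notin L$ has $v_j^*>\eta^+/2$. Together with \eqref{centre}, this gives
\[
\rho_j<\Gamma+2\le2^{T-1}<\rho_j'.
\]
Each ratio crosses $\Gamma+2$ at most once, so there are at most $\nu$ such rounds.

Suppose instead that the round skips step 2 and is not the last. Then $\eta_0>2^{-B}$. Since $\eta_0/2$ is not admissible, some $j\in L$ has $\eta_0^2v_j<4\Gamma\delta^3$. Using $v_j^*\le2v_j$ and $4^T\ge8\Gamma$, we obtain $\delta'^2v_j^*\le\delta^3$. Thus
\[
\rho_j'\ge\rho_j^{3/2},\qquad\text{where}\quad\rho_j\ge\Gamma-2\ge2.
\]
For a fixed $j$ this can happen only $O(\log B)$ times, so there are $O(\nu\log B)$ such rounds.

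A round solves $O(\log B+T)$ problems \eqref{QP} if it executes step 2, and $1+T$ otherwise. Since $T=O(\log\nu)$, the total is $O(\nu\log\nu\log B)$. All values passed to Lemma~\ref{l:node} are at most $2^{B+O(1)}$, and all required tolerances are at least $2^{-B-T}/(8\nu)$. Hence $B'=O(B)$ suffices there, which bounds the remaining operations.
\end{proof}

\subsection{The exact decision}\label{s43}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $H\ge0$, the origin is feasible. Otherwise every solution has $z>0$. The substitution $u=x/z$, $t=1/z$ shows that \Fp{} is feasible exactly when the unit $\ell_p$-ball meets
\[
U_+=\{u:Fu+G\le Ht\text{ for some }t>0\}.
\]
One linear program, a special case of \eqref{QP}, decides whether $U_+$ is empty. Assume that it is not. Convex combinations with a point of $U_+$ show that $U_+$ is dense in the polyhedron $U$ of \eqref{U}. So \Fp{} is feasible if $\gamma_0<0$ and infeasible if $\gamma_0>0$.

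If $\gamma_0=0$, the only candidate is $u^*$. The values $t\ge0$ with $Fu^*+G\le Ht$ form a nonempty interval whose right endpoint is $\min\{\gamma_i/h_i:h_i<0\}$. In this case \Fp{} is feasible exactly when $\gamma_i<0$ for all $i$ with $h_i<0$. It remains to find the signs of $\gamma_0,\dots,\gamma_m$.

Take $\nu=2n$, $A=[F,\,-F,\,-H,\,I]$ and $b=-G$. Then $Y$ consists of the pairs of nonnegative vectors whose difference lies in $U$, and $y^*$ consists of the positive and negative parts of $u^*$. Thus $\sum_j(v_j^*)^2=1+\gamma_0$, and Theorem~\ref{th:sep} gives $v_j^*\le2^{B_0}$. Apply Theorem~\ref{th:core} with
\[
B=1+r(2B_0+\tau+n+5).
\]
Lemma~\ref{l:node} then gives a vector $a$ of nodes with $d_\sigma(a,y^*)\le\epsilon:=2^{1-B}$.

For $v,v'\in[0,2^{B_0+1}]$ with $|v-v'|\le\epsilon$, and for $1/r\le\kappa\le2$, we have
\begin{equation}\label{holder}
|v^\kappa-v'^\kappa|\le2^{B_0+2}\epsilon^{1/r}.
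\end{equation}
This follows from subadditivity when $\kappa\le1$, and from the mean value theorem otherwise. Use \eqref{holder} with $\kappa=2$ and $\kappa=2/p$. The rational numbers
\[
\sum_{j=1}^{2n}\sigma(a_j)^2-1\qquad\text{and}\qquad\sum_{j=1}^nf_{ij}(a_j-a_{n+j})+g_i
\]
then approximate $\gamma_0$ and $\gamma_i$ within $2n\,2^{\tau+B_0+2}\epsilon^{1/r}\le2^{-B_0-3}$. By Theorem~\ref{th:sep}, comparing them with $\pm2^{-B_0-1}$ determines all signs, including zeros.

Finally, $\log B=O(n\log r+\log\tau)$. The counts follow from Theorems~\ref{th:core} and~\ref{th:qp}.
\end{proof}

For $p=2$, the point $u^*$ solves a convex quadratic program. The first two paragraphs of the proof and \cite{KTK} then give polynomial bit complexity. The next section shows what the same conclusion would entail for $p=4$.

\section{Equivalence with PosSLP}\label{s5}

\begin{theorem}\label{th:hard}
With $p$ given in binary, \Fp{} belongs to $\mathrm P^{\Pos}$. Conversely, \Pos{} reduces to $\mathbf F_4$ by a polynomial-time many-one reduction.
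\end{theorem}

We simulate a circuit on very small numbers using a function that is close to a square. A similar device is used in \cite{MS}. For $\alpha\in\R$, let $u$ be the unique real root of $u+u^3=\alpha$, and put $\chi(\alpha)=u^2$. Since $u$ has the sign of $\alpha$ and $|u|\le|\alpha|$,
\begin{equation}\label{chi}
0\le\alpha^2-\chi(\alpha)=u^3(\alpha+u)\le2\alpha^4.
\end{equation}
A \emph{$\chi$-program} is a list of rational linear forms $\alpha_i(w_0,\dots,w_{i-1})$, $1\le i\le k$, whose coefficient vectors have $\ell_1$-norm at most $3$. Its \emph{trace} from $\delta$ is the unique real vector $\xi=(w_0,u_1,w_1,\dots,u_k,w_k)$ with
\[
w_0=\delta,\qquad w_i=u_i^2,\qquad u_i+u_iw_i=\alpha_i.
\]
On the trace, $w_i=\chi(\alpha_i)$.

\begin{lemma}\label{l:sim}
From a straight-line program with $N_\ell\ne0$, one can construct in polynomial time a $\chi$-program and a linear form $\beta$ that has the sign of $N_\ell$ on the trace from every $\delta\in(0,\frac12]$.
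\end{lemma}

\begin{proof}
Assume $\ell\ge1$ and put $C=2^{2^\ell}$, so that $|N_i|\le C-1$ for all $i$. Begin with $2\ell+3$ steps $\alpha_i=w_{i-1}$. The value $\varepsilon$ of $\beta_{0,0}:=w_{2\ell+3}$ satisfies $0<\varepsilon\le2^{-2^{2\ell+3}}$.

For linear forms $\beta,\beta'$, obtain $\beta*\beta'$ by appending two steps with arguments $(\beta+\beta')/2$ and $(\beta-\beta')/2$, and subtracting the second new $w$-variable from the first. By \eqref{chi}, on the trace,
\[
|\beta*\beta'-\beta\beta'|\le2\max\{|\beta|,|\beta'|\}^4.
\]
Put $\beta_{t+1,i}=\beta_{t,0}*\beta_{t,i}$ for $i\le t$. Let $\beta_{t+1,t+1}$ be $\beta_{t,i}*\beta_{t,j}$ if $N_{t+1}=N_iN_j$, and $\beta_{t,0}*(\beta_{t,i}\pm\beta_{t,j})$ if $N_{t+1}=N_i\pm N_j$. All arguments have coefficient norm at most $3$.

Let $e_t=\max_{i\le t}|\beta_{t,i}/\varepsilon^{2^t}-N_i|$, so that $e_0=0$. If $e_t\le1$, each factor used at the next stage, divided by $\varepsilon^{2^t}$, has modulus at most $2C$ and error at most $2e_t$. Hence $e_{t+1}\le8Ce_t+32C^4\varepsilon$. By induction, for $t\le\ell$,
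\[
e_t\le32C^4(9C)^t\varepsilon\le C^{7+3\ell}\varepsilon<1.
\]
Take $\beta=\beta_{\ell,\ell}$.
\end{proof}

\begin{lemma}\label{l:ball}
From a $\chi$-program one can construct in polynomial time a rational $\delta\in(0,\frac12]$, a positive integer $Z$ and an injective rational affine map $\Lambda$, such that the trace from $\delta$ is the only solution of $w_0=\delta$, $\|\Lambda(\xi)\|_4\le Z$.
\end{lemma}

\begin{proof}
We use three elementary constructions, each of which takes polynomial time.
\begin{enumerate}
\item[(i)] By polarization, a rational form of degree $d\in\{3,4\}$ is a rational combination of $d$th powers of rational linear forms.
\item[(ii)] A positive rational $a/b$ is a sum of rational fourth powers: expand $ab^3$ in base $16$ and divide by $b^4$. With Gaussian elimination, this also writes a positive definite rational quadratic form as a sum of squares of rational linear forms.
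\item[(iii)] A positive definite rational quadratic form stays positive definite after subtracting $2^{-e}$ times a given rational quadratic form, once $e$ exceeds a polynomial in their encoding lengths.
\end{enumerate}
Define
\begin{align*}
P&=w_0^2+\sum_{i=1}^k\big[(w_i-u_i^2)^2+(u_i+u_iw_i-\alpha_i)^2\big],\\
Q&=w_0^2+\sum_{i=1}^k10^{-i}(u_i^2+w_i^2-\alpha_iu_i).
\end{align*}
Both equal $\delta^2$ on the trace from $\delta$. Write $P=P_2+P_3+P_4$ in homogeneous parts. The form $P_2=w_0^2+\sum_i[w_i^2+(u_i-\alpha_i)^2]$ is positive definite. So is $Q$, because
\[
\alpha_iu_i\le\tfrac12u_i^2+\tfrac92\sum_{j<i}w_j^2\qquad\text{and}\qquad\tfrac92\sum_{i>j}10^{-i}\le\tfrac12\,10^{-j}.
\]

Call a polynomial \emph{good} if it is given as a rational constant plus a nonnegative rational combination of fourth powers of rational affine forms. For a rational linear form $\lambda$ and a rational $a>0$, the following are good:
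\begin{align*}
\lambda^3+3a\lambda^2+\frac3{8a}\lambda^4&=\frac{8(\lambda+a)^4+(\lambda-2a)^4}{24a}-a^3,\\
\lambda^2+\frac16\lambda^4&=\frac{(\lambda+1)^4+(\lambda-1)^4-2}{12}.
\end{align*}
By (i), write $P_3=\sum_ic_i\lambda_i^3$ with $c_i>0$, absorbing signs into the $\lambda_i$. By (iii), choose rationals $a,\mu>0$ so that $P_2-\mu Q-3a\sum_ic_i\lambda_i^2$ is positive definite, and write this form as a sum of squares by (ii). The two identities give
\[
P-\mu Q=S+E,
\]
where $S$ is good and $E$ is a quartic form.

By (i), write $E=\sum_{i\le t}e_iy_i^4$ with linear forms $y_i$. After rescaling the $y_i$ and $e_i$, we may assume by (iii) that $Q-\sum_{i\le t}y_i^2$ is positive definite. By (ii), extend the list so that $Q=\sum_{i\le N}y_i^2$. Let $\epsilon_1,\dots,\epsilon_N$ be four-wise independent uniform signs on an explicit sample space of size $N^{O(1)}$ \cite{ABI}. Expanding the fourth power gives
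\[
3Q^2=\mathbb E\Big(\sum_i\epsilon_iy_i\Big)^4+2\sum_iy_i^4.
\]
Short identities of this kind are studied in \cite{JHLZ}. It follows that $\kappa Q^2+E$ is good whenever $\kappa\ge\frac32\max_i|e_i|$.

Nothing so far depends on $\delta$. Choose a power of two $\delta\le\frac12$, of polynomial bit size, for which $\kappa=\mu/(2\delta^2)$ meets this bound. Then
\[
\Pi:=P-\delta^2+\kappa(Q-\delta^2)^2=S+(\kappa Q^2+E)+\kappa\delta^4-\delta^2
\]
is good. Add $Z^4$, for an integer $Z\ge1$ large enough to make the constant in this representation positive. Applying (ii) to the constant and to the weights gives $\Pi=\|\Lambda(\xi)\|_4^4-Z^4$ for a rational affine map $\Lambda$. This map is injective because $\Pi$ tends to infinity with $\|\xi\|$. On the hyperplane $w_0=\delta$, the polynomial $\Pi$ is a sum of squares that vanishes exactly at the trace.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
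Run the algorithm of Theorem~\ref{th:main}, storing numerators and denominators as terms of a straight-line program, as in \cite{ABKM}. Each operation adds a bounded number of terms, and each comparison needs a bounded number of \Pos{} queries. This proves membership.

For hardness, replace the output $N_\ell$ by $2N_\ell-1$, which is nonzero and is positive exactly when $N_\ell$ is. Apply Lemmas~\ref{l:sim} and~\ref{l:ball}. The system
\[
x=\Lambda(\xi),\qquad z=Z,\qquad w_0=\delta,\qquad\beta(\xi)\ge0,\qquad\|x\|_4\le z
\]
is feasible exactly when the output is positive. Since $\Lambda$ is injective, Gaussian elimination removes $\xi$. Clearing denominators gives an instance of $\mathbf F_4$.
\end{proof}

The construction also shows that the logarithmic solution bound of Theorem~\ref{th:size} cannot be made polynomial.

\begin{corollary}
There are feasible instances of $\mathbf F_4$ of length $k^{O(1)}$ in which every solution has $z\ge2^{2^k}$.
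\end{corollary}

\begin{proof}
Apply Lemma~\ref{l:ball} to the program $\alpha_i=w_{i-1}$, $i\le k$, whose trace has $0<w_k\le2^{-2^k}$. Write $\Lambda(\xi)=\Lambda_1\xi+\Lambda_0$ and consider
\[
x=\Lambda_1\xi+\Lambda_0t,\qquad z=Zt,\qquad w_0=\delta t,\qquad w_k=1,\qquad\|x\|_4\le z.
\]
Here $t=0$ would force $\xi=0$, contradicting $w_k=1$. So the solutions are those with $t>0$ for which $\xi/t$ is the trace. There is exactly one, and it has $t\ge2^{2^k}$. Eliminate $\xi$ and $t$ as before.
\end{proof}

\section{Application to Norm Minimization}\label{s6}

Consider $\min\{\|x\|_p:Ax\le b\}$, where $A\in\Z^{m\times n}$ and $b\in\Z^m$ have entries of bit size at most $\tau$. This includes $\ell_p$-regression, in which the residual vector ranges over an affine space. For accuracy $2^{-N}$, the bound in \cite{BMM} is $(\tau+N)\min\{[r(m+n)]^{O(n)},m(rn)^{O(n^2)}\}$ operations. We improve the dependence on $N$ exponentially as well.

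\begin{corollary}
Suppose that the problem is feasible, let $x^*$ be its minimizer, and let $N\ge2$ be an integer. A rational feasible point $x$ with $\|x-x^*\|_\infty\le2^{-N}$ can be computed with $(mn\tau\log r\log N)^{O(1)}$ arithmetic operations. The exact set of constraints that are tight at $x^*$ can be computed with $(mn\tau\log r)^{O(1)}$ operations.
\end{corollary}

\begin{proof}
Take $F=A$, $G=-b$ and $H=0$ in \eqref{U}, so that $u^*=x^*$. Define $Y$ as in Section~\ref{s43}, and apply Theorems~\ref{th:core} and~\ref{th:qp} with $B=1+r(B_0+N+n+3)$. By \eqref{holder}, the point $x_j=y_j-y_{n+j}$ has the required accuracy. The sign computation in Section~\ref{s43} uses only $U\neq\emptyset$, and constraint $i$ is tight exactly when $\gamma_i=0$.
\end{proof}

\section{Conclusions}

Exact feasibility over one $p$-order cone takes polynomially many arithmetic operations for every rational $p>1$. In the bit model, the general problem is equivalent to \Pos. The reduction in Theorem~\ref{th:main} depends on $\tau$ only through $\log\tau$; the polynomial dependence on $\tau$ comes from Theorem~\ref{th:qp}.

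Two cases are not covered here. Our algorithm uses a single homogenizing variable to make the cone constraint separable, so it does not handle the systems with several cones that are also studied in \cite{BMM}. Hardness is proved only for $p=4$, and we do not know whether it holds for every fixed $p\ne2$.

\end{document}
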